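\documentclass[letterpaper,10pt,conference]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}

\newcommand{\dR}{\mathbb{R}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\Cl}{\mathcal{C}}
\newcommand{\Lang}{\mathcal{L}}
\newcommand{\eps}{\varepsilon}
\newcommand{\xinit}{x_{\textup{init}}}
\newcommand{\cost}{\textup{\textsc{cost}}}
\newcommand{\aorrt}{\textup{\texttt{AO-RRT}}}
\newcommand{\runin}[1]{\vspace{4pt}\noindent\textbf{#1}}

\title{Asymptotically-Optimal Kinodynamic Planning\\ Can Converge Slower Than Any Computable Rate}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Planners such as AO-RRT converge to the optimal cost over trajectories with positive clearance. We show that this convergence admits no general rate. Our setting is minimum-time planning for a point mass in $\dR^{22}$ with $\ell_\infty$-bounded acceleration and nonzero initial velocity, among finitely many, possibly overlapping, convex polytopes. We construct one solvable instance with rational data on which the error of the best solution with $k$ constant-control pieces eventually exceeds every computable rate. The bound therefore holds on every run of AO-RRT, whatever its sampling distribution or metric. It follows from a universality theorem: up to scaling and a restriction of the range, the limit of any computable decreasing sequence of continuous functions is the optimal cost along a segment of initial states, and the $k$th function bounds the cost of $k$-piece solutions from below. We deduce that the positive optimal costs of rational instances are exactly the positive reals that are computably approximable from above. We also deduce that it is undecidable whether the limit of AO-RRT equals the optimum over trajectories that may touch the obstacles.
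\end{abstract}

\section{Introduction}\label{sec:intro}

\emph{Kinodynamic planning} asks for a collision-free motion that brings a robot from an initial state to a goal region while obeying its dynamics. The model for which the problem was first posed~\cite{DXCR93} is the point mass
\begin{equation}\label{eq:dyn}
\ddot\xi=u,\qquad \xi\in\dR^D,\quad u\in[-1,1]^D,
\end{equation}
whose position $\xi$ must avoid polyhedral obstacles. In \emph{optimal} planning one also minimizes the cost of the trajectory~$\pi$. Throughout this paper, $\cost(\pi)$ is the duration of $\pi$.

Canny, Rege and Reif~\cite{CRR91} solved this problem exactly for $D=2$. Donald et al.~\cite{DXCR93} gave approximation algorithms that compete with trajectories keeping a prescribed safety margin. Sampling-based planners need no prescribed margin. Following Karaman and Frazzoli~\cite{KF11}, they aim at \emph{asymptotic optimality} (AO), that is, almost-sure convergence to the optimal cost. Li et al.~\cite{LLB16} showed that forward propagation of random controls suffices for AO, and Hauser and Zhou~\cite{HZ16} obtained AO planners by searching the state-cost space.

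Kleinbort et al.~\cite{KGS20} analyzed the single-tree version of the latter approach, \aorrt. Let $\pi_k$ be its output after $k$ iterations. For a Lipschitz system and a reference solution $\pi$ with positive clearance and piecewise-constant control, their bound is
\begin{equation}\label{eq:source}
\Pr[\cost(\pi_k)>(1+\eps)\cost(\pi)]\le ae^{-bk},
\end{equation}
where $a$ and $b$ depend on $\pi$ and $\eps$. They also consider the passage from a reference trajectory to the optimum itself. For smooth obstacles and unbounded controls, they sketch a proof that an optimum with a unique, normal Pontryagin extremal can be approached by such references (see~\cite{FM21} for related criteria). They close by asking whether other sampling schemes converge faster. Recent work extends the state-cost approach to terminal costs~\cite{ZGC26} and parallel hardware~\cite{GLK26}. Deshpande and How~\cite{DH26} prove finite-sample guarantees for forward propagation, relative to trajectories with a quantified margin.

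These guarantees do not say how fast $\cost(\pi_k)$ approaches its limit. That depends on how complicated a reference trajectory must become as its cost approaches the infimum. With linear dynamics, finitely many flat obstacles and a bounded horizon, one might expect a power law. We show that there need not be any computable bound.

The closest negative results come from the verification of hybrid systems. Systems with piecewise-constant derivatives simulate Turing machines~\cite{AMP95}, and geometrically shrinking steps fit an unbounded computation into bounded time~\cite{AM98,BDG11}. Undecidability can persist when the constraints are open~\cite{HR00}, and it also occurs for multi-mode systems among linear obstacles~\cite{KKS17}. We borrow the shrinking steps and the standard encoding of a counter $\nu$ by $2^{-\nu}$ from this literature. Its models, however, let the designer choose the modes or the vector field. In~\eqref{eq:dyn} the dynamics are given, every coordinate is fully actuated, and the obstacles constrain positions only. Moreover, a solution with positive clearance cannot be forced to satisfy any equality.

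\subsection{Contribution}

Let $c^*$ be the infimum cost of solutions with positive clearance, which is the limit of \aorrt. Let $c_k^*$ be the infimum over those whose control has at most $k$ constant pieces, so that $\cost(\pi_k)\ge c^*_k$. Our main result, Theorem~\ref{thm:main}, prescribes $c^*$ together with a lower bound on every $c_k^*$, along a whole segment of initial states. For system~\eqref{eq:dyn} with $D=22$, a moving start and possibly overlapping polytopes, it has the following consequences.

\begin{enumerate}
\item On one rational instance, $c_k^*-c^*$ tends to zero but eventually exceeds every computable rate (Corollary~\ref{cor:slow}).
\item In one rational environment, \emph{every} rate is eventually exceeded from a suitable real initial state, even though the optimum from that state is the same whether or not contact is allowed (Corollary~\ref{cor:any}).
\item The positive optimal costs of rational instances are exactly the positive limits of computable nonincreasing rational sequences (Corollary~\ref{cor:reals}).
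\item The existence of a solution with positive clearance is undecidable, even over a bounded horizon. So is the approximability property studied in~\cite{KGS20}, namely that $c^*$ equals the optimum with contact allowed (Corollary~\ref{cor:undec}).
\end{enumerate}

The construction rests on two ideas. First, a group of coordinates that must brake fully to avoid a wall has no acceleration to spare, so the differences between these coordinates act as a memory. Second, the trajectory chooses its own positive error tolerance, but the obstacles force that tolerance to grow faster than the errors it permits. A collision-free trajectory must therefore compute correctly, and must finish its computation.

Section~\ref{sec:env} describes the environment, and Section~\ref{sec:theory} states and proves the main theorem. Section~\ref{sec:conseq} derives the consequences for planners. Section~\ref{sec:discussion} discusses the limits of the result.

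\section{The point-mass environment}\label{sec:env}

Unless stated otherwise, $\|\cdot\|$ is the $\ell_\infty$ norm. An \emph{environment} consists of a free space $\F\subset\dR^D$, a goal, and a speed limit~$V$. The set $\F$ is an open box minus finitely many closed, full-dimensional convex polytopes. The goal is the intersection of $\F$ with an open half-space. An \emph{instance} adds an initial state $\xinit$, that is, a position and a velocity. An environment or instance is \emph{rational} if all its data are rational.

A \emph{solution} is a trajectory of~\eqref{eq:dyn}, with measurable control, that starts at $\xinit$, keeps $\xi\in\F$ and $\|\dot\xi\|<V$, and ends in the goal. Since these conditions are open, every solution has positive clearance. A \emph{contact solution} is defined in the same way, with all three sets replaced by their closures. We write $\bar c\le c^*$ for the infimum cost of contact solutions, and call the instance \emph{gap-free} if $\bar c=c^*$. An empty infimum is $\infty$.

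We now build an environment from a program.

\runin{Programs.}
A \emph{program} has instructions $1,\dots,Q$, each with a set of permitted successors, and two counters $\nu_1,\nu_2$. There are five types of instruction:
\begin{itemize}
\item $\mathtt{inc}_m$ increments $\nu_m$;
\item $\mathtt{dec}_m$ decrements $\nu_m$, and is legal only if $\nu_m>0$;
\item $\mathtt{zero}_m$ does nothing, and is legal only if $\nu_m=0$;
\item $\mathtt{read}_{d_1d_2}$ reads the letter $(d_1,d_2)\in\{0,1\}^2$;
\item $\mathtt{accept}$ ends the run.
\end{itemize}
A \emph{run} starts at instruction $1$ with both counters zero, follows permitted successors, and executes only legal instructions. Its \emph{word} is the sequence of letters read. Every recursively enumerable language is accepted by a two-counter machine with one-way input, and this machine can be found effectively~\cite{Minsky61},~\cite[Sec.~8.5]{HMU}. Guessing the input symbols, the end of the input and the outcomes of tests turns it into a program whose accepting runs have exactly the words of the language.

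\runin{Coordinates.}
We divide the $22$ coordinates into two \emph{banks} $A,B\in\dR^9$, a \emph{starter} $P\in\dR^3$, and a \emph{runner} $\zeta\in\dR$. The banks take turns holding the configuration of the program. The starter loads the first configuration, and the runner determines the cost.

A bank with coordinates $y_0,\dots,y_8$ is described by its \emph{height} $h=\frac19\sum_n y_n$ and eight \emph{registers} $r_n=K(y_n-y_0)$, $1\le n\le8$. The integer $K\ge1$ is fixed in Lemma~\ref{lem:transfer}. We name the registers
\[
r=(\rho,\tau,q,\gamma_1,\gamma_2,w,z,\delta).
\]
They hold a unit of length, a clock, the instruction, two counters, two real inputs, and the tolerance. A superscript identifies the bank, and $\hat X\in\dR^8$ denotes the height and registers of bank $X$ with $\delta$ omitted. Setting $r_0=0$, we have
\begin{equation}\label{eq:inverse}
y_n=h+\tfrac1K\Big(r_n-\tfrac19\textstyle\sum_m r_m\Big).
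\end{equation}
A bank motion thus obeys~\eqref{eq:dyn} whenever $|\ddot h|+2\|\ddot r\|/K\le1$.

For the starter $P=(p_0,p_1,p_2)$ we use $h^P=\frac13\sum_n p_n$, $\tau^P=p_1-p_0$ and $w^P=p_2-p_0$.

\runin{Initial state and goal.}
Let $\lambda=1/100$, $\sigma_j=\lambda^j$ and $T_0=\sigma_{-2}=10^4$. The motion starts at time $t=-T_0$, from a state that depends on a parameter $\omega\in[0,1]$. Both banks are at rest, with $h=\rho=1$, $\delta=1/2$, and all other registers zero. The starter has the position and velocity of the \emph{nominal motion}
\begin{equation}\label{eq:nominal}
h^P=\tfrac12(t+100)^2,\qquad \tau^P=-t,\qquad w^P=\omega.
\end{equation}
The runner is at rest at $0$, and the goal is given by $\zeta>T_0^2/2$. The runner's \emph{lag} behind full acceleration is
\[
\Lambda(t)=\big(\tfrac12(t+T_0)^2-\zeta(t)\big)/T_0^2 .
\]
This function is convex and nondecreasing for every control.

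\runin{Ideal flights.}
A \emph{configuration} consists of an instruction $i$, counter values $\nu_1,\nu_2$, a real number $W$, and an affine function $Z(t)$. The instruction $\mathtt{read}_{d_1d_2}$ replaces $(W,Z)$ by $(2W-d_1,2Z-d_2)$. The other instructions leave $(W,Z)$ unchanged. The \emph{ideal flight of index $j\ge0$} for a configuration is
\begin{equation}\label{eq:ideal}
\begin{gathered}
h=\tfrac12(t+\sigma_j)^2,\qquad \rho=\sigma_j^2,\qquad \tau=-\sigma_jt,\\
(q,\gamma_1,\gamma_2,w,z)=\sigma_j^2\,\big(i,2^{-\nu_1},2^{-\nu_2},W,Z(t)\big).
\end{gathered}
\end{equation}
If $\delta$ is affine in $t$ as well, then all nine coordinates have acceleration $1$. The bank thus brakes fully and touches the wall $h=0$ at time $-\sigma_j$.

For an instruction $i$ with successor $i'$, define a linear map $L_{ii'}$ on $\dR^8$ by
\begin{gather*}
h\mapsto h+(1-\lambda)\tau-\tfrac12(1-\lambda^2)\rho,\\
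\rho\mapsto\lambda^2\rho,\qquad \tau\mapsto\lambda\tau,\qquad q\mapsto\lambda^2i'\rho.
\end{gather*}
The four remaining registers are first updated and then multiplied by $\lambda^2$. The update halves $\gamma_m$ for $\mathtt{inc}_m$, doubles it for $\mathtt{dec}_m$, and replaces $(w,z)$ by $(2w-d_1\rho,2z-d_2\rho)$ for $\mathtt{read}_{d_1d_2}$. It changes nothing else. Since $h=t^2/2-\tau+\rho/2$ in~\eqref{eq:ideal}, the map $L_{ii'}$ takes the ideal flight of index $j$ to that of index $j+1$ for the next configuration, at every time $t$. It also preserves a constant added to $h$.

Along~\eqref{eq:nominal}, both $t=-\tau^P$ and $t^2/2=h^P+100\tau^P-5000$ are affine functions of $P$. Hence there is a fixed rational affine map $E(P,\zeta)$ that, along~\eqref{eq:nominal}, returns the values~\eqref{eq:ideal} for $j=0$, $i=1$, $\nu_1=\nu_2=0$ and $W=\omega$, with $\Lambda(t)$ in place of~$Z(t)$.

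\runin{Obstacles.}
A bank satisfies the \emph{guard} of instruction $i$ if $|q-i\rho|\le\rho/4$ and, in addition,
\begin{align*}
&\gamma_m\le3\rho/4 &&\text{if $i$ is }\mathtt{dec}_m,\\
&\gamma_m\ge3\rho/4 &&\text{if $i$ is }\mathtt{zero}_m,\\
&-\rho/2\le w\le3\rho/2,\quad z\ge-\rho/2&&\text{if $i$ is }\mathtt{accept}.
\end{align*}
Let $M$ be the large integer fixed in~\eqref{eq:constants} below. Let $\Cl\subset\dR^{22}$ be the set of positions that obey three rules.

\begin{itemize}
\item[(R1)] $h^A,h^B\ge0$, \ $\delta^A,\delta^B\in[0,1]$, \ and $h^P\ge-\delta^A/M$.
\item[(R2)] If $200<\tau^P<500$, then $\|\hat A-E(P,\zeta)\|\le\delta^A/M$.
\item[(R3)] For both $(X,Y)=(A,B)$ and $(X,Y)=(B,A)$: if $2\rho^X<\tau^X<5\rho^X$, then $X$ satisfies the guard of some instruction $i$, and either $i$ is $\mathtt{accept}$ or $i$ has a successor $i'$ with
\begin{equation}\label{eq:gate}
\|\hat Y-L_{ii'}\hat X\|\le\delta^X,\quad M\delta^X\le\delta^Y\le\rho^X .
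\end{equation}
\end{itemize}

The free space $\F$ is the interior of $\Cl$, intersected with an open box. We take the box and $V$ so large that, for every $\omega$, neither restricts any motion of duration at most $2T_0$. The complement of $\Cl$ is a finite union of open convex polyhedra, and their closures, clipped to the box, are the obstacles. The environment is therefore rational.

We use two facts about $\F$. First, $\delta^A,\delta^B>0$ on $\F$. Second, a point of the open box lies in $\F$ if it obeys the \emph{strict rules}, obtained by making the inequalities in the two hypotheses weak and all other inequalities strict. Indeed, the strict rules define an open subset of $\Cl$.

\section{Theoretical properties of the environment}\label{sec:theory}

We state the main theorem, study the motion of single components in Section~\ref{sec:components}, and combine them in Section~\ref{sec:proof}.

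\begin{definition}
A sequence of continuous functions $v_k$ on $[0,1]$ is \emph{computable} if an algorithm, given $k$ and $m$, returns a rational piecewise-linear function within uniform distance $2^{-m}$ of~$v_k$.
\end{definition}

\begin{theorem}\label{thm:main}
Let $v_1\ge v_2\ge\cdots$ be a computable sequence of continuous functions $[0,1]\to[1,2]$, with pointwise limit $v$. One can compute a rational environment in $\dR^{22}$ and a rational affine family of initial states $\xinit(\omega)$ such that, for every $\omega\in[0,1]$:
\begin{enumerate}
\item[(i)] if $v(\omega)<2$ then $c^*=v(\omega)$, and if $v(\omega)=2$ then there is no solution;
\item[(ii)] $c_k^*\ge v_k(\omega)$ for every $k\ge1$;
\item[(iii)] $\bar c\ge1$.
\end{enumerate}
\end{theorem}

We prove the theorem with all costs multiplied by $T_0$. Dividing times by $T_0$ and lengths by $T_0^2$ preserves~\eqref{eq:dyn} and gives the stated form.

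\subsection{Properties of the banks and the runner}\label{sec:components}

For $j\ge0$ let
\[
a_j=-400\sigma_j,\qquad b_j=-300\sigma_j,\qquad t_j=-\sigma_j,
\]
and put $J_j=[a_j,b_j]$ and $I_j=[a_j,t_j]$. Flight $j$ is checked on $J_j$. It is then read on $J_{j+1}=[-4\sigma_j,-3\sigma_j]$, which lies inside~$I_j$.

The first lemma shows that a bank that is close to an ideal flight at two instants, and does not cross the wall, must stay close to that flight.

\begin{lemma}\label{lem:flight}
Let $C_0=2\cdot10^5K$. Suppose that a bank $X$ obeys~\eqref{eq:dyn} on $I_j$, with $h\ge0$ and $\delta\ge0$. Let $\hat X^*$ be an ideal flight of index $j$, and suppose that $\|\hat X-\hat X^*\|\le e$ at times $a_j$ and $b_j$. Then $\|\hat X-\hat X^*\|\le C_0e$ on $I_j$, and
\[
\max_{I_j}\delta\le200\,\delta(t)+C_0e\qquad\text{for all }t\in J_{j+1}.
\]
\end{lemma}

\begin{proof}
Complete $\hat X^*$ with the affine function $\delta^*$ that agrees with $\delta$ at $a_j$ and $b_j$, and let $y_n^*$ be the resulting coordinates. Since $\ddot y_n\le1=\ddot y_n^*$, each difference $g_n=y_n-y_n^*$ is concave. By~\eqref{eq:inverse}, $|g_n|\le3e$ at $a_j$ and $b_j$.

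A concave function lies below the extension of each of its chords. As $t_j-b_j<3(b_j-a_j)$, this gives $g_n\le21e$ on $[b_j,t_j]$. We also have $\sum_ng_n(t_j)=9h(t_j)\ge0$, so $g_n(t_j)\ge-168e$ for every $n$. By concavity, $g_n\ge-168e$ on all of $I_j$. Extending the chord over $[b_j,t_j]$ backwards gives $g_n\le3e+\frac{100}{299}\cdot171e$ on $J_j$. Thus $|g_n|\le168e$ on $I_j$. The height and all registers, including $\delta$, are therefore within $e'=336Ke$ of their ideal values.

The affine function $\delta^*+e'$ is at least $\delta$, so it is nonnegative on $I_j$. This interval has length $399\sigma_j$, and every $t\in J_{j+1}$ is at distance at least $2\sigma_j$ from both of its ends. Hence
\[
\max_{I_j}\delta\le200\,(\delta^*(t)+e')\le200\,\delta(t)+400e'.\qedhere
\]
\end{proof}

Next we show that a bank has enough time to prepare its next flight. Fix $\kappa\in(0,1)$. A \emph{lifted flight} of index $j$ is an ideal flight on $[-600\sigma_j,t_j]$ with $\kappa$ added to the height, with a constant tolerance $\delta\in(0,\sigma_j^2)$, and with $|W|,|Z|,\sigma_j|\dot Z|\le2$ on that interval. Let $\Gamma$ be the closed planar cone $\{2\rho\le\tau\le5\rho\}$.

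\begin{lemma}\label{lem:transfer}
There is an absolute integer constant $K_0$ such that the following holds for $K=K_0Q$. Suppose that at time $-\sigma_{j-2}$ a bank is at the end of a lifted flight of index $j-2$ (if $j\ge2$), or in its initial state (if $j\in\{0,1\}$). Then it can be steered to the starting position and velocity of any lifted flight of index $j$, at time $-600\sigma_j$, while keeping $h>0$, $0<\delta<1$ and $(\rho,\tau)\notin\Gamma$.
\end{lemma}

\begin{proof}
Measure time in units of $\sigma_{j-2}$ and length in units of $\sigma_{j-2}^2$. Accelerations are unchanged, and the available time is $T=0.94$. The height must pass from some $h_0>0$, with velocity $0$, to some $h_1>0$, with velocity $-\mu$, where $\mu=0.0599$. In all cases $|h_1-h_0|\le\mu^2/2+10^{-4}<0.002$. With $s\in[0,1]$ denoting the elapsed fraction of $T$, take
\[
h=h_0+(h_1-h_0)(3s^2-2s^3)+\mu Ts^2(1-s).
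\]
Then $h>0$, and $|\ddot h|\le6|h_1-h_0|/T^2+4\mu/T<1/2$.

For each register other than $\rho$ and $\tau$, use the cubic with the required end values and slopes. These data are bounded by $2Q$, so the accelerations are $O(Q)$. Both end slopes of $\delta$ vanish, so $\delta$ stays between its end values.

The pair $(\rho,\tau)$ must end at $(\lambda^4,600\lambda^4)$ with velocity $(0,-\lambda^2)$. If $j\ge2$ it starts at $(1,1)$ with velocity $(0,-1)$. Otherwise it starts at rest at $(\sigma_{j-2}^{-2},0)$. There are thus only three sets of boundary data. All the endpoints lie in $\dR^2\setminus\Gamma$, which is open and connected. We may therefore fix, once and for all, three smooth curves in $\dR^2\setminus\Gamma$ with these data.

Altogether $\|\ddot r\|\le K_0Q/4$ for an absolute constant $K_0$, and so $|\ddot h|+2\|\ddot r\|/K\le1$.
\end{proof}

The last lemma converts lag into cost. For $\alpha\in[0,3/4]$ put
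\[
\theta=1-\sqrt{1-\alpha},\qquad \Theta(\alpha)=2\theta+\sqrt{1+2\theta^2}.
\]
The function $\Theta$ is continuous and increasing, with $\Theta(0)=1$ and $\Theta(3/4)>2$.

\begin{lemma}\label{lem:runner}
Let $\alpha\in[0,3/4]$. If $\Lambda(0)\ge\alpha$, the runner needs a duration greater than $T_0\Theta(\alpha)$ to reach the goal. Conversely, some motion of the runner has $\Lambda(0)=\alpha$, has $\Lambda$ affine with slope in $[0,1/T_0]$ for $t\ge-T_0/2$, and has $\zeta>T_0^2/2$ at every duration greater than $T_0\Theta(\alpha)$.
\end{lemma}

\begin{proof}
Write $G(s)=\Lambda(t)$, where $s=1+t/T_0$ is the scaled duration. Then $G(0)=G'(0)=0$ and $0\le G''\le2$, and the goal condition is $s^2/2-G(s)>1/2$. This condition fails for $s\le1$.

Acceleration $-1$ until $s=\theta\le1/2$, followed by acceleration $+1$, gives $G(s)=2\theta s-\theta^2$ for $s\ge\theta$. Then $G(1)=\alpha$, and the goal condition holds exactly when $s>\Theta(\alpha)$. This proves the second claim.

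For a general motion write $G'(1)=2\theta_1$, where $\theta_1\in[0,1]$. Integrating $G'(s)\le\min(2s,2\theta_1)$ over $[0,1]$ gives $G(1)\le2\theta_1-\theta_1^2$. So $G(1)\ge\alpha$ implies $\theta_1\ge\theta$. Convexity then gives $G(s)\ge\alpha+2\theta(s-1)=2\theta s-\theta^2$ for $s\ge1$, which proves the first claim.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:main}}\label{sec:proof}

We begin with an outline. The program reads binary digits of $\omega$ and of the runner's lag. It accepts if it can certify that this lag forces a cost above $T_0v_k(\omega)$ for some $k$, and the index $k$ that it may use grows with the number of digits read. We show that accepting runs on these digits yield solutions, and that every solution yields an accepting run. Finally, we show that a long run requires many control pieces.

\runin{The program and the constants.}
A word of length $\ell\ge1$ over $\{0,1\}^2$ lists the binary digits of two numbers $w^\circ,z^\circ\in[0,1)$. Put $\alpha=z^\circ-2^{-\ell}$. Let $\Lang$ consist of the words for which $\alpha\in[0,3/4]$ and
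\begin{equation}\label{eq:lang}
\max_{\substack{\omega'\in[0,1]\\|\omega'-w^\circ|\le2^{1-\ell}}}v_{\lceil\ell/4\rceil}(\omega')\;<\;\Theta(\alpha)\;<\;2 .
\end{equation}
The quantities in~\eqref{eq:lang} can be computed to any precision and the inequalities are strict, so $\Lang$ is recursively enumerable. We use a program for $\Lang$, and take $K$ from Lemma~\ref{lem:transfer}.

Let $C_1$ be an integer that is at least $1+\|L_{ii'}\|$ for all $i,i'$, and at least $1+3\,\mathrm{Lip}(E)$. Here $\mathrm{Lip}(E)$ is the Lipschitz constant of $E$ in $(p_0,p_1,p_2)$. Set
\begin{equation}\label{eq:constants}
\eps=\frac1{100Q},\qquad M=\frac{8\cdot10^6\,C_0C_1}{\eps}.
\end{equation}
The environment is now determined, and all its data can be computed from an algorithm for $(v_k)$.

Since $\zeta\le(t+T_0)^2/2$, every contact solution lasts at least until time $0$. This proves~(iii).

\runin{From runs to solutions.}
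Suppose that $v(\omega)<2$, and take any $\beta\in(0,3/4)$ with $v(\omega)<\Theta(\beta)<2$. Choose $m$ with $v_m(\omega)<\Theta(\beta)$. The function $v_m$ is continuous, and $v_{\lceil\ell/4\rceil}\le v_m$ for large $\ell$. So for large $\ell$ the first $\ell$ binary digits of $(\omega,\beta)$ form a word of $\Lang$. (We write $1=0.111\ldots$ if necessary.) Let $i_0,\dots,i_N$ be an accepting run with this word.

Move the runner as in Lemma~\ref{lem:runner}, with $\Lambda(0)=\beta$. Let the starter follow~\eqref{eq:nominal} until time $-100$ and use zero acceleration afterwards.

Let $W_0=\omega$, and let $Z_0$ be the affine function that equals $\Lambda$ for $t\ge-T_0/2$. The run then defines configurations with inputs $W_j,Z_j$. Since it reads the true digits, $W_j$ and $Z_j(0)$ lie in $[0,1]$. The slope of $Z_j$ lies in $[0,2^j/T_0]$, so
\[
|Z_j(t)-Z_j(0)|\le0.06\qquad\text{for }|t|\le600\sigma_j.
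\]
Put $\delta_j=(2M)^j\delta_0$, with $\delta_0>0$ so small that $\delta_N<\sigma_N^2$, and put $\kappa=\delta_0/(2M)$.

For $0\le j\le N$, the $j$th configuration and the tolerance $\delta_j$ define a lifted flight of index $j$. Bank $A$ performs the even flights and bank $B$ the odd ones. Bank $B$ rests until time $-100$, and each flight is preceded by the transfer of Lemma~\ref{lem:transfer}. After its last flight a bank uses zero acceleration. From then on its $h$, $\delta$ and $\rho$ are positive constants, and $\tau\le\rho$.

We check the strict rules. Rule~(R1) holds because $h^A,h^B>0$, $\delta^A,\delta^B\in(0,1)$ and $h^P\ge0$ at all times. The weak hypothesis of~(R2) holds only for $t\in[-500,-200]$. At these times $A$ is in flight $0$, and $\|\hat A-E(P,\zeta)\|=\kappa<\delta_0/M$.

The weak hypothesis of~(R3) holds only when $X$ is in some flight $j$ and $t\in[-5\sigma_j,-2\sigma_j]$. The guard of $i_j$ then holds strictly. If $j<N$, the other bank is in flight $j+1$, so $\hat Y=L_{i_ji_{j+1}}\hat X$ and $M\delta_j<\delta_{j+1}<\sigma_j^2$. Thus~\eqref{eq:gate} holds strictly too.

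The motion therefore stays in $\F$, and $c^*\le T_0\Theta(\beta)$. Letting $\Theta(\beta)$ decrease to $v(\omega)$ gives $c^*\le T_0v(\omega)$.

\runin{From solutions to runs.}
Now consider an arbitrary solution. It is defined at least on $[-T_0,0]$. Write $X_j=A$ for even $j$ and $X_j=B$ for odd $j$, and let
\[
\Delta_j=\max_{I_j}\delta^{X_j}\in(0,1].
\]
We construct a run $i_0,i_1,\dots$ by induction. Its first configuration has $W_0=\omega$, and $Z_0$ is the affine function that agrees with $\Lambda$ at $a_0$ and $b_0$. Let $\hat X_j^*$ be the ideal flight of index $j$ for the $j$th configuration. Let $e_j$ be the larger of the values of $\|\hat X_j-\hat X_j^*\|$ at $a_j$ and $b_j$. The induction hypothesis is
\begin{equation}\label{eq:ind}
C_0e_j\le\eps\min(\Delta_j,\sigma_j^2).
\end{equation}
By Lemma~\ref{lem:flight}, it implies
\begin{align}
\|\hat X_j-\hat X_j^*\|&\le\eps\min(\Delta_j,\sigma_j^2)&&\text{on }I_j,\label{eq:close}\\
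\Delta_j&\le400\,\delta^{X_j}&&\text{on }J_{j+1}.\label{eq:compare}
\end{align}

\emph{Base case.} The deviation of each $p_n$ from its nominal motion is concave, with zero initial value and slope. It is therefore nonpositive and nonincreasing. At time $-100\in I_0$ the three deviations sum to $3h^P$, which is at least $-3\Delta_0/M$ by~(R1). So each of them has absolute value at most $3\Delta_0/M$ on $[-T_0,-100]$. In particular $|\tau^P+t|\le6/M$ on $J_0$, and~(R2) applies there. It gives $e_0\le C_1\Delta_0/M$. Since $\Delta_0\le1=\sigma_0^2$, this implies~\eqref{eq:ind} for $j=0$.

\emph{Inductive step.} Assume~\eqref{eq:ind} for $j$. On $J_{j+1}$ the ideal flight has $\tau/\rho\in[3,4]$. By~\eqref{eq:close}, $X_j$ satisfies the hypothesis of~(R3) throughout $J_{j+1}$. At each such time it thus satisfies the guard of some instruction $i$, and
\[
|i-i_j|\le\tfrac14(1+\eps)+(1+Q)\eps<1.
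\]
Hence $i=i_j$. If $i_j$ is $\mathtt{dec}_m$, the guard and~\eqref{eq:close} give $2^{-\nu_m}\le3/4+2\eps<1$. If $i_j$ is $\mathtt{zero}_m$, they give $2^{-\nu_m}\ge3/4-2\eps>1/2$. In every case $i_j$ is legal. If it is $\mathtt{accept}$, we stop and set $N=j$.

Otherwise, at each time in $J_{j+1}$ some successor $i'$ satisfies~\eqref{eq:gate}. There $\delta^{X_j}\le\rho^{X_j}/M$, so the $q$-component of~\eqref{eq:gate} gives
\[
\left|\frac{q^{X_{j+1}}}{\lambda^2\rho^{X_j}}-i'\right|\le\frac1{\lambda^2M}<\frac12 .
\]
By continuity, $i'$ is the same throughout $J_{j+1}$. Call it $i_{j+1}$. As $\hat X_{j+1}^*=L_{i_ji_{j+1}}\hat X_j^*$, inequalities~\eqref{eq:gate} and~\eqref{eq:close} give $e_{j+1}\le C_1\Delta_j$.

On $J_{j+1}$ we have $\rho^{X_j}\le2\sigma_j^2$. Combining~\eqref{eq:compare} with the second part of~\eqref{eq:gate} yields, on this interval,
\begin{equation}\label{eq:growth}
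\frac{M\Delta_j}{400}\le\delta^{X_{j+1}}\le\min(\Delta_{j+1},2\sigma_j^2).
\end{equation}
Since $\sigma_j^2=10^4\sigma_{j+1}^2$, it follows that
\[
C_0e_{j+1}\le\frac{8\cdot10^6\,C_0C_1}{M}\min(\Delta_{j+1},\sigma_{j+1}^2).
\]
By~\eqref{eq:constants}, this is~\eqref{eq:ind} for $j+1$.

\emph{Termination.} Inequality~\eqref{eq:growth} also shows that $\Delta_{j+1}\ge2\Delta_j$. Since $\Delta_0>0$ and every $\Delta_j\le1$, the induction must stop, and it stops only at $\mathtt{accept}$. We obtain an accepting run $i_0,\dots,i_N$, whose word belongs to $\Lang$ and has some length $\ell\le N$. Let $w^\circ,z^\circ,\alpha$ be the numbers associated with this word. Then
\[
W_N=2^\ell(\omega-w^\circ),\qquad Z_N=2^\ell(Z_0-z^\circ).
\]
Fix $t\in J_{N+1}$. The accepting guard and~\eqref{eq:close} give $|W_N|\le2$ and $Z_N(t)\ge-1$. In other words, $|\omega-w^\circ|\le2^{1-\ell}$ and $Z_0(t)\ge\alpha$. The lag is convex and nondecreasing, $Z_0$ extends its chord over $J_0$, and $b_0<t<0$. Therefore
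\[
\Lambda(0)\ge\Lambda(t)\ge Z_0(t)\ge\alpha .
\]
By Lemma~\ref{lem:runner} and~\eqref{eq:lang}, the cost of the solution exceeds
\begin{equation}\label{eq:lower}
T_0\Theta(\alpha)>T_0\,v_{\lceil\ell/4\rceil}(\omega)\ge T_0\,v(\omega).
\end{equation}
Moreover, $v(\omega)<\Theta(\alpha)<2$. This completes the proof of~(i).

\runin{Counting the pieces.}
Suppose that the control of this solution has at most $k$ constant pieces, and let $j+2\le N$. We claim that the control switches in the interval $(a_j,t_{j+2})$.

If it does not, then $\rho^{X_j}-\sigma_j^2$ is a polynomial of degree at most two on that interval. By~\eqref{eq:close}, it is bounded in absolute value by $\eps\sigma_j^2$ on $I_j$. A polynomial of degree at most two that is bounded by $1$ on $[-1,1]$ is bounded by $2s^2-1$ at any $s\ge1$, as interpolation at $-1,0,1$ shows. Rescaling $I_j$ to $[-1,1]$ sends $t_{j+2}$ to a point $s\le1+2/399$. Hence $\rho^{X_j}(t_{j+2})\ge(1-2\eps)\sigma_j^2$. But $X_j=X_{j+2}$, and~\eqref{eq:close} bounds the same quantity by $(1+\eps)\sigma_{j+2}^2$, a contradiction.

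The intervals $(a_j,t_{j+2})$ for $j=0,4,8,\dots$ are disjoint. Thus
\[
k\ge1+\lfloor(N+2)/4\rfloor\ge\lceil\ell/4\rceil .
\]
By~\eqref{eq:lower}, the cost exceeds $T_0v_k(\omega)$. This proves~(ii), and Theorem~\ref{thm:main} follows.\hfill$\square$

\section{Consequences for AO planners}\label{sec:conseq}

In each iteration \aorrt{} samples a state and a cost in $[0,c_{\max}]$ uniformly, and selects the nearest tree vertex in a weighted Euclidean metric on the state-cost space. It propagates a uniformly random constant control from that vertex for a uniformly random duration in $[0,T_{\textup{prop}}]$, and keeps the result if it is collision-free~\cite{KGS20}.

We first collect some facts that hold on every instance. Part~(b) below is the covering-ball argument of~\cite{KGS20}, with radii that vary along the trajectory as in~\cite{ZGC26}. Decidability for a bounded number of pieces, which underlies part~(c), was studied in~\cite{CPK07}.

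\begin{proposition}\label{prop:basic}
Consider an instance with $c^*<\infty$.
\begin{enumerate}
\item[(a)] $c_k^*$ is nonincreasing and tends to $c^*$.
\item[(b)] The output of \aorrt{} always has $\cost(\pi_k)\ge c_k^*$. If $c_{\max}>c^*$ and the weights are positive, then $\cost(\pi_k)\to c^*$ almost surely.
\item[(c)] If the instance is rational, then $c_k^*$ is an algebraic number or $\infty$, and can be computed from $k$.
\item[(d)] If the instance is rational and gap-free, then $c^*$ is computable.
\end{enumerate}
\end{proposition}

\begin{proof}
(a) Take a trajectory of duration $T$, and replace its control by its averages over $k$ equal subintervals. The velocities agree at the subdivision points. They therefore differ by at most $T/k$ everywhere, and the positions differ by at most $T^2/k$. For large $k$, a solution remains a solution.

(b) After $k$ iterations the tree has at most $k$ edges, which gives the inequality. For the limit, fix a piecewise-constant solution of cost below $c_{\max}$, subdivided into pieces shorter than $T_{\textup{prop}}$. Let $y^0,\dots,y^m$ be its breakpoints in the state-cost space. Choose a small radius $R_m$, and then choose $R_{m-1},\dots,R_0$ in turn. By continuity we can ensure that, from every point within $3R_n$ of $y^n$, a fixed set of controls and durations of positive measure leads without collision to within $R_{n+1}$ of $y^{n+1}$. If both a vertex and the sample lie within $R_n$ of $y^n$, then the selected vertex lies within $3R_n$. Each iteration thus advances to the next ball with probability bounded away from zero, so the last ball is reached almost surely. Now use~(a) and let $R_m\to0$.

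(c) The set of durations of $k$-piece solutions is defined by a first-order formula over the reals with rational coefficients. Quantifier elimination~\cite{Tarski51} computes its infimum.

(d) Let $l_k$ be the infimum duration $T$ of $k$-piece trajectories that satisfy the conditions on a contact solution up to distance $(T+T^2)/k$. It is computable as in~(c). Averaging as in~(a) gives $l_k\le\bar c$, and the Arzel\`a--Ascoli theorem gives $\liminf l_k\ge\bar c$. So $l_k$ and $c_k^*$ converge to $\bar c=c^*$ from opposite sides.
\end{proof}

\runin{Convergence rates.}
A \emph{computable rate} is a computable nonincreasing sequence of positive rationals that tends to zero. The next proof uses Specker's sequence~\cite{Specker49}.

\begin{corollary}\label{cor:slow}
There is a rational instance in $\dR^{22}$, with $1\le c^*\le3/2$, such that every computable rate $\eta$ satisfies
\[
c_k^*-c^*>\eta(k)\qquad\text{for all sufficiently large }k.
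\]
Its optimal cost $c^*$ is not computable.
\end{corollary}

\begin{proof}
Number the two-symbol Turing machines $1,2,\dots$ in order of their number of states, and run them on the blank tape. Apply Theorem~\ref{thm:main}, at $\omega=0$, to the constant functions
\[
v_k=\tfrac32-\sum\big\{2^{-n-1}: n\le k,\ \text{$n$ halts within $k$ steps}\big\}.
\]
Let $m(s)$ be the number of machines with at most $s$ states, and let $\mathrm{BB}(s)$ be the longest running time of those that halt. If $k<\mathrm{BB}(s+1)$, then
\[
c_k^*-c^*\ge v_k-v\ge2^{-m(s+1)-1}.
\]
The least $k$ with $\eta(k)<2^{-m(s+1)-1}$ is a computable function of $s$. By Rad\'o's theorem~\cite{Rado62}, $\mathrm{BB}$ eventually exceeds every computable function. So for large $s$ the claimed inequality holds whenever $\mathrm{BB}(s)\le k<\mathrm{BB}(s+1)$. These ranges cover all large $k$.

If $c^*$ were computable, Proposition~\ref{prop:basic}(a) and~(c) would give a computable rate that eventually bounds $c_k^*-c^*$.
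\end{proof}

On this instance, \aorrt{} with $c_{\max}=2$ converges almost surely. Yet on every run its error eventually exceeds $1/\log\log k$, the reciprocal of the inverse Ackermann function, and every other computable rate.

By Proposition~\ref{prop:basic}(d), this rational instance must have a gap. For real initial states, even the absence of a gap gives no rate. The following result is analogous to the slow-convergence theorems for statistical classification~\cite{Devroye82}.

\begin{corollary}\label{cor:any}
There is a rational environment in $\dR^{22}$ with the following property. For every sequence $\eta(k)\to0$, computable or not, some initial state has $\bar c=c^*=1$ and $c_k^*-c^*>\eta(k)$ for all sufficiently large $k$.
\end{corollary}

\begin{proof}
Let $S_n$ be the compact set of sums of at most $n$ distinct negative powers of two. Apply Theorem~\ref{thm:main} to
\[
v_k(\omega)=1+\tfrac12\sup_{n\ge1}\big(1/n-k\operatorname{dist}(\omega,S_n)\big)^+ ,
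\]
where $s^+=\max(s,0)$. These functions are continuous and nonincreasing in $k$. Truncating the range of $n$ and the exponents in $S_n$ approximates them to any required precision, so the sequence is computable. If $\omega$ is not a dyadic rational, it has positive distance from each $S_n$. Then $v(\omega)=1$, and hence $\bar c=c^*=1$.

Choose $k_1<k_2<\cdots$ such that $\eta(k)<1/(4n)$ for all $k\ge k_n$. Let $\omega=\sum_{n\ge1}2^{-m_n}$, where the positive integers $m_n$ satisfy $m_{n+1}\ge m_n+2$ and $2^{1-m_{n+1}}\le1/(2nk_{n+1})$. Then $\omega$ is not dyadic, and $\operatorname{dist}(\omega,S_n)\le1/(2nk_{n+1})$. For $k_n\le k\le k_{n+1}$ we obtain $c_k^*-1\ge v_k(\omega)-1\ge1/(4n)>\eta(k)$.
\end{proof}

\runin{Sampling, metrics and hybrid planning.}
These lower bounds depend only on the number of pieces. They are unaffected by the sampling distribution, the metric weights, pruning, or alternation with another planner that adds one constant-control edge per iteration. In the worst case, then, none of the sampling schemes that~\cite{KGS20} asks about can provide a computable rate.

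The same is true of a planner whose $k$th output has at most $g(k)$ pieces, for a computable increasing function $g$. To see this, apply Corollary~\ref{cor:slow} to the rate that equals $\eta(k)$ on $[g(k),g(k+1))$.

\runin{Safety margins.}
Richer controls do not help if some clearance is required. Consider any solution of duration at most $2$ whose $\ell_\infty$ clearance in the state space, including the clearance of its endpoint in the goal, exceeds $4/k$. The averaging in Proposition~\ref{prop:basic}(a) turns it into a $k$-piece solution of the same cost. So on the instance of Corollary~\ref{cor:slow}, the extra cost of demanding such a margin also tends to zero slower than every computable rate.

\runin{The possible optimal costs.}
The theorem determines exactly which numbers occur as the limit of an AO planner.

\begin{corollary}\label{cor:reals}
A real number $c>0$ is the optimal cost $c^*$ of a rational instance if and only if it is the limit of a computable nonincreasing sequence of rationals. Dimension $D=22$ suffices for every such $c$.
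\end{corollary}

\begin{proof}
Necessity follows from Proposition~\ref{prop:basic}(a) and~(c), by taking running minima of rational upper approximations of the finite values $c_k^*$. Conversely, let $s_k$ be such a sequence with limit $c$, and choose a rational $T$ with $1<c/T<2$. Apply Theorem~\ref{thm:main}, at $\omega=0$, to the constants $v_k=\min(2,s_k/T)$. Then multiply times by $T$ and lengths by $T^2$.
\end{proof}

\runin{Feasibility and the absence of a gap.}
Finally we consider two decision problems. The second asks whether \aorrt{} converges to the optimum $\bar c$ of the closed problem.

\begin{corollary}\label{cor:undec}
For each of the following statements there is a fixed rational environment in $\dR^{22}$, with a computable sequence of rational initial states $x_1,x_2,\dots$, for which it holds.
\begin{enumerate}
\item[(a)] It is undecidable whether a solution from $x_n$ exists, although $c^*=1$ whenever one does.
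\item[(b)] A solution exists from every $x_n$, and the set of $n$ for which the instance is gap-free is $\Pi_2^0$-complete. In particular, neither this set nor its complement is recursively enumerable.
\end{enumerate}
\end{corollary}

\begin{proof}
In both parts we apply Theorem~\ref{thm:main} and take $x_n=\xinit(2^{-n})$.

(a) Let $v_k(\omega)=2-\sum_n(1-2^{n+2}|\omega-2^{-n}|)^+$, where the sum is over the machines $n\le k$ that halt within $k$ steps. The summands have disjoint supports. Hence $v(2^{-n})$ equals $1$ if machine $n$ halts, and $2$ otherwise.

(b) Let $N_n(k)$ be the number of elements listed in the first $k$ steps of the enumeration of the $n$th recursively enumerable set. Take
\[
v_k(\omega)=1+\sup_{n\ge1}\big(2^{-n-N_n(k)}-k|\omega-2^{-n}|\big)^+ .
\]
This sequence is computable, nonincreasing and bounded by $3/2$. Its limit equals $1$ away from the points $2^{-n}$. Each $x_n$ is therefore a limit of initial states that have solutions with costs tending to $1$. The Arzel\`a--Ascoli theorem gives a contact solution of cost $1$ from $x_n$, so $\bar c=1$ by Theorem~\ref{thm:main}(iii). On the other hand, $c^*=v(2^{-n})$ equals $1$ exactly when the $n$th set is infinite. That property is $\Pi^0_2$-complete~\cite{Soare87}.
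\end{proof}

Thus, for this class of problems, no criterion with finite, algorithmically checkable certificates is both necessary and sufficient for the absence of a gap.

\section{Discussion}\label{sec:discussion}

Lipschitz continuity is enough for asymptotic optimality, but it gives no rate of convergence to the optimum. This remains true with linear dynamics, full actuation, polyhedral obstacles and a bounded horizon. A general rate theorem must therefore depend on further information, such as the reference trajectory in~\eqref{eq:source}, a prescribed margin~\cite{DXCR93,DH26}, or a quantitative nondegeneracy condition.

Our results concern the worst case. The construction relies on exact relations between the initial velocity and the obstacles, and we make no claim about randomly perturbed instances or about motions that start at rest. Better sampling may well give large improvements there.

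The proof also uses the independent bound on each acceleration, which lets one bank prepare while the other brakes. It does not cover a Euclidean bound on the whole acceleration vector.

Finally, we have not tried to minimize the dimension. What is the smallest $D$ for which the optimal cost over solutions with positive clearance can be uncomputable among rational polytopes? In particular, can this happen for $D=3$?

\end{document}
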